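# A Trust-Region-Type Method with Sharp Convergence Exponents for Possibly Unsolvable Smooth Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a trust-region-type method for the semidefinite complementarity problem with a continuously differentiable monotone mapping. No solution is assumed to exist, and each iteration solves one conic subproblem. The norm of the residual converges to the least possible violation $\nu$. If the derivative is Lipschitz continuous on the cone and $\nu$ is attained, the squared residual after $k$ iterations exceeds $\nu^2$ by $O(k^{-5/3})$. If $\nu$ is attained by a complementary pair, the excess is $O(k^{-5})$. Corresponding rates hold for Hölder continuous derivatives. For every $\nu\ge0$, the exponents are worst-case optimal among deterministic methods that evaluate the mapping and its derivative, when the order of the matrices may grow with $k$.

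## 1. Introduction

Let $S$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm, and let $S_+$ be its positive semidefinite cone. Given $F:S\to S$, the semidefinite complementarity problem SDCP($F$) asks for an $X$ such that

$$(X,F(X))\in\mathcal C:=\{(X,Y)\in S_+\times S_+:\langle X,Y\rangle=0\}.\tag{1}$$

We call the elements of $\mathcal C$ *complementary pairs* and $F(X)-Y$ the *residual* of $(X,Y)$. Throughout, $F$ is continuously differentiable and monotone on $S_+$:

$$\langle F(X)-F(Z),X-Z\rangle\ge0\qquad(X,Z\in S_+).$$

For the rates we also assume that, for some $L>0$ and $\alpha\in(0,1]$,

$$\|DF(X)-DF(Z)\|\le L\|X-Z\|^\alpha\qquad(X,Z\in S_+).\tag{2}$$

Merit function and continuation methods for (1) were developed in [2, 3]. Ji, Wang, and Li [1] proposed a trust-region-type method that keeps $X\in S_+$ and decreases the squared norm of the smoothed Fischer–Burmeister function

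$$\Phi_\mu(X)=X+F(X)-\big(X^2+F(X)^2+2\mu^2I\big)^{1/2}.$$

Their Theorem 9 states that accumulation points are stationary. Their Theorem 11 states that $\Phi_0(X^k)\to0$ if an accumulation point exists. They leave the rate of convergence open.

Much more is now known for solvable problems. Building on the relative error criterion of Solodov and Svaiter [4], Monteiro and Svaiter [5] bounded the complexity of a proximal Newton method. Three papers of 2026 [6–8] determined the optimal exponent: for $\alpha=1$, a residual of norm $\varepsilon$ can be reached with about $(LR^2/\varepsilon)^{2/5}$ evaluations, and no fewer in the worst case. Here $R$ bounds the distance to a solution or the diameter of a compact feasible set. The upper bound of [7] has no logarithmic factor.

These bounds do not apply when (1) has no solution. This can happen even if the problem is *feasible*, meaning that $Z\succeq0$ and $F(Z)\succeq0$ for some $Z$. An example is

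$$F(X)=\begin{pmatrix}0&X_{12}-1\\X_{12}-1&1\end{pmatrix},$$

where feasibility forces $X_{12}=1$ and complementarity then forces $X_{22}=0$. In general, no residual can be smaller in norm than the *least violation*

$$\nu:=\inf\{\|F(Z)-V\|:Z,V\in S_+\}.$$

For unsolvable problems, the limiting behavior of nonexpansive iterations goes back to Pazy [9]. Park and Ryu [10] obtained the optimal order $1/k$ for approximating the infimal displacement vector by fixed-point iterations. Yoshise's homogeneous model [11] detects strong infeasibility, and her algorithms for it [12] have iteration bounds under a scaled Lipschitz condition. We know of no counterpart of the bounds in [6–8] for unsolvable problems.

This paper provides one. Our method generates complementary pairs with residuals $W^k$ from a starting pair and a number $t_0>0$. It does not use $L$, $\alpha$, $\nu$, or a target accuracy. Under (2), Theorem 10 shows that for *all* $Z,V\in S_+$ and $\varepsilon>0$,

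$$\|W^k\|^2\le\|F(Z)-V\|^2+\varepsilon^2$$

after $O\big((L\rho^{1+\alpha}/\varepsilon)^{2/(2+3\alpha)}\big)$ iterations and an additive squared logarithm. Here

$$\rho=\|Z-X^0\|+\frac{\langle Z,V\rangle}{\varepsilon}+t_0\|W^0\|.$$

The pair $(Z,V)$ need not be complementary, and its residual enters with coefficient one. For $\alpha=1$ the consequences are as follows.

| Assumption | Rate |
|---|---|
| (1) is solvable | $\lVert W^k\rVert=O(k^{-5/2})$, the rate of [6–8] |
| (1) is feasible | $\lVert W^k\rVert=O(k^{-5/6})$ |
| $\nu>0$ is attained on $\mathcal C$ | $\lVert W^k\rVert-\nu=O(k^{-5})$ |
| $\nu>0$ is attained | $\lVert W^k\rVert-\nu=O(k^{-5/3})$ |

Theorem 12 shows that these exponents are worst-case optimal for deterministic methods in growing dimension. Without (2), Theorem 8 replaces the accumulation point hypothesis of [1] by the necessary condition $\inf_{S_+}\|\Phi_0\|=0$. We have to change the method of [1] to obtain this, because it can stall at a nonsolution (Example 13).

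Our step is a variant of the anchored extra-proximal Newton step of Jiang and Yoon [8], which combines Halpern's anchoring [13] with the error criterion of [4]. We use a larger anchoring coefficient; such coefficients are studied in continuous time in [14]. The new ingredients are a merit function that decreases whether or not a solution exists, its comparison with arbitrary pairs, and a step rule that lets us charge rejected steps to that decrease.

Section 2 states the method and shows that it is well defined. Section 3 proves convergence and the complexity bound. Section 4 contains the conic form of the subproblem, the lower bound, and the stalling example. Section 5 concludes.

## 2. The Algorithm

The method increases a continuation parameter $t$ by steps $\lambda$. The number $1/\lambda$ is the proximal weight in the subproblem, so halving $\lambda$ plays the role of shrinking a trust region.

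Given $t_0>0$, put $\Gamma=\{2^it_0:i\in\mathbb Z\}$ and $T_m=2^mt_0$. We call $[T_m,T_{m+1})$, $m\ge0$, *block $m$*. If $t$ lies in block $m$ and is an integer multiple of an element of $\Gamma$, define

$$\ell(t):=\max\Big\{\lambda\in\Gamma:\ t/\lambda\in\mathbb Z,\ \ \lambda\le\frac{T_m}{m+16}\Big\}.$$

We write $P_+$ for the projection of $P$ onto $S_+$.

**Algorithm 1.**

**(S0)** Choose $(X^0,Y^0)\in\mathcal C$ (for instance with $Y^0=0$) and $t_0>0$. Set $\lambda_0=\ell(t_0)$ and $k=0$.

**(S1)** Set

$$W^k=F(X^k)-Y^k,\qquad D^k=W^k+\frac4{t_k}(X^k-X^0),\qquad P^k=X^k-\lambda_kD^k,$$

and let $F_k(X)=F(P^k_+)+DF(P^k_+)(X-P^k_+)$. Find $(\tilde X^k,\tilde Y^k)\in\mathcal C$ with

$$\tilde Y^k=F_k(\tilde X^k)-W^k+\frac1{\lambda_k}(\tilde X^k-P^k).\tag{3}$$

**(S2)** Compute

$$r_k=\frac{\lambda_k\|F(\tilde X^k)-F_k(\tilde X^k)\|}{\|\tilde X^k-P^k\|}.$$

If $\tilde X^k=P^k$, the numerator vanishes too, and we put $r_k=0$. The iteration is *successful* if $r_k\le1/2$.

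**(S3)** If it is successful, set

$$(X^{k+1},Y^{k+1})=(\tilde X^k,\tilde Y^k),\qquad t_{k+1}=t_k+\lambda_k,\qquad\lambda_{k+1}=\ell(t_{k+1}).$$

Otherwise set $(X^{k+1},Y^{k+1})=(X^k,Y^k)$, $t_{k+1}=t_k$, and $\lambda_{k+1}=\lambda_k/2$.

**(S4)** Increase $k$ by one and return to (S1).

The index $k$ counts unsuccessful iterations as well. Each iteration evaluates $F$ at two points and $DF$ at one. We impose no stopping test and study the infinite sequence. Note that $\lambda_k\le t_k/16$.

**Lemma 2.** *Subproblem (3) has a unique solution. Moreover, for $(X,Y)\in\mathcal C$ and $Z,V\in S_+$,*

$$\big\langle(F(X)-Y)-(F(Z)-V),\,X-Z\big\rangle\ge-\langle Z,V\rangle,\tag{4}$$

*and the same holds with $F_k$ in place of $F$.*

*Proof.* Monotonicity gives $\langle DF(P)A,A\rangle\ge0$ for all $A\in S$ when $P$ is interior to $S_+$. By continuity this holds for all $P\in S_+$, so $F_k$ is monotone. Thus (3) is a complementarity problem with a strongly monotone affine mapping, and it has a unique solution [15, Theorem 2.3.3]. Inequality (4) follows from monotonicity and

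$$-\langle Y-V,X-Z\rangle=\langle Y,Z\rangle+\langle V,X\rangle-\langle Z,V\rangle.\qquad\square$$

Our merit function is

$$H_k:=\|W^k\|^2+4\|U^k\|^2,\qquad U^k:=W^k+\frac5{t_k}(X^k-X^0).$$

It does not change in an unsuccessful iteration. Since $D^k=(W^k+4U^k)/5$, we have $\|D^k\|^2\le H_k/5$. Also $H_0=5\|W^0\|^2$.

For a successful iteration, put

$$h_k=\frac{\lambda_k}{t_k},\qquad\Delta^k=\frac{P^k-X^{k+1}}{\lambda_k},\qquad E^k=F(X^{k+1})-F_k(X^{k+1}).$$

Then (S1) and (S2) give

$$X^{k+1}=X^k-\lambda_k(D^k+\Delta^k),\qquad W^{k+1}=W^k+\Delta^k+E^k,\qquad\|E^k\|\le\tfrac12\|\Delta^k\|.\tag{5}$$

**Lemma 3.** *In a successful iteration, with $\omega_k=5h_k/(1-4h_k)$,*

$$H_k-H_{k+1}\ge3\|\Delta^k\|^2+4\omega_k\|U^{k+1}\|^2.\tag{6}$$

*Each of $\|\Delta^k\|$, $\|W^{k+1}-W^k\|$, and $\|D^{k+1}-D^k\|$ is at most $(H_k-H_{k+1})^{1/2}$.*

*Proof.* We drop the index $k$ and mark index $k+1$ by a prime. Let $s=5\lambda/t'$, so that $\omega=s/(1-s)\le5/12$. By (5),

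$$t'(U'-W')=t(U-W)-\lambda(W+4U+5\Delta)=t'(U-W)-5\lambda(U+\Delta).$$

With $\Theta=W'-W=\Delta+E$, this gives

$$U'=(1-s)(U+\Delta)+E=(1-s)(U+\Theta)+sE.\tag{7}$$

Applying (4) to two consecutive iterates gives $\langle\Theta,W+4U+5\Delta\rangle\le0$. Therefore

$$\|W'\|^2+4\|U+\Theta\|^2=H+2\langle\Theta,W+4U\rangle+5\|\Theta\|^2\le H-5\|\Delta\|^2+5\|E\|^2.$$

By (7) and convexity, $\|U+\Theta\|^2\ge(1+\omega)\|U'\|^2-\omega\|E\|^2$. Hence

$$H'+4\omega\|U'\|^2\le H-5\|\Delta\|^2+(5+4\omega)\|E\|^2\le H-\tfrac{10}3\|\Delta\|^2,$$

which proves (6). The bounds on $\Delta$ and $\Theta$ follow because $\|\Theta\|\le\frac32\|\Delta\|$.

Finally, $D=W+\frac45(U-W)$ and (7) give

$$D'-D=\Theta-\tfrac45s(U+\Delta)=\Theta-\tfrac45\omega(U'-E).$$

By the Cauchy–Schwarz inequality and (6),

$$\|D'-D\|^2\le\Big(\tfrac53\|\Delta\|+\tfrac45\omega\|U'\|\Big)^2\le\Big(\tfrac{25}{27}+\tfrac{4\omega}{25}\Big)(H-H')\le H-H'.\qquad\square$$

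The next lemma bounds the trial step in terms of any complementary pair.

**Lemma 4.** *Let $(Z,V)\in\mathcal C$ and*

$$\eta=\|Z-P^k\|+\lambda_k\|F(Z)-V-W^k\|.$$

*Then*

$$\|\tilde X^k-P^k\|\le\eta+\lambda_k\|F(Z)-F_k(Z)\|.\tag{8}$$

*If (2) holds and $4L\lambda_k\eta^\alpha\le1$, then iteration $k$ is successful.*

*Proof.* Put $d=\tilde X^k-P^k$, $a=Z-P^k$, and $b=\lambda_k(F_k(Z)-V-W^k)$. By (3) and (4) for $F_k$, we have $\langle d+b,d-a\rangle\le0$. This is equivalent to $\|d-(a-b)/2\|\le\|a+b\|/2$. Thus $\|d\|\le\|a\|+\|b\|$, which gives (8).

For $X\in S_+$ we have $\|X-P^k_+\|\le\|X-P^k\|$. So (2) implies $\|F(X)-F_k(X)\|\le L\|X-P^k\|^{1+\alpha}$. If $4L\lambda_k\eta^\alpha\le1$, then (8) gives $\|d\|\le2\eta$. Consequently $r_k\le L\lambda_k(2\eta)^\alpha\le1/2$. $\square$

We say that iteration $k$ *tries* the interval $J_k=[t_k,t_k+\lambda_k)$. Divide block $m$ into equal intervals of length $\ell(T_m)$, called *roots*. There are fewer than $2(m+16)$ of them. Repeated halving turns each root into a binary tree.

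**Lemma 5.** *The algorithm traverses these trees depth first and from left to right, descending exactly at unsuccessful iterations. In particular:*

1. *no interval is tried twice;*
2. *every interval tried is a root or a half of an earlier unsuccessful interval;*
3. *if $T_m\le t_k$, then $t_j=T_m$ for some $j\le k$.*

*Proof.* The interval $J_0$ is the first root. After an unsuccessful iteration, $J_{k+1}$ is the left half of $J_k$.

After a successful iteration, $t_{k+1}$ is the right endpoint of $J_k$. If it is also the right endpoint of a root, the definition of $\ell$ makes $J_{k+1}$ the next root. Otherwise $t_{k+1}$ is the midpoint of a unique ancestor $J$ of $J_k$. It is then an odd multiple of $|J|/2$, so $\ell(t_{k+1})=|J|/2$ and $J_{k+1}$ is the right half of $J$. $\square$

## 3. Convergence Analysis

We first use only monotonicity and continuous differentiability.

**Lemma 6.** *The sequence $t_k$ tends to infinity.*

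*Proof.* Suppose that $t_k$ is bounded. Since $H_k\le H_0$, the sequences $W^k$, $U^k$, and $D^k$ are bounded. Hence so are $X^k$, $P^k$, and $P^k_+$. By (8) with $(Z,V)=(X^k,Y^k)$, the sequence $\tilde X^k$ is bounded too.

Let $K>0$ bound $\|DF\|$ on a ball containing all these points. Then $r_k\le2K\lambda_k$, so every unsuccessful interval is longer than $1/(4K)$. By Lemma 5, only finitely many intervals can be tried, each at most once. This is a contradiction. $\square$

The main estimate compares the merit function with the residual of an arbitrary pair.

**Lemma 7.** *Let $Z,V\in S_+$, $R=\|Z-X^0\|+t_0\|W^0\|$, and $g=\langle Z,V\rangle$. Then, for every $k$,*

$$G_k:=H_k-\|F(Z)-V\|^2\le B(t_k),\qquad B(t):=\frac{150R^2}{t^2}+\frac{15g}{t}.\tag{9}$$

*Proof.* Put $\hat W=F(Z)-V$ and $A^k=U^k-5(Z-X^0)/t_k$. Since $X^k-Z=t_k(A^k-W^k)/5$, inequality (4) becomes

$$\langle W^k-\hat W,W^k\rangle\le\langle W^k-\hat W,A^k\rangle+\frac{5g}{t_k}.\tag{10}$$

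Twice the left side equals $\|W^k-\hat W\|^2+\|W^k\|^2-\|\hat W\|^2$. It follows that $\|W^k\|^2-\|\hat W\|^2\le\|A^k\|^2+10g/t_k$, and hence

$$G_k\le6\|U^k\|^2+b(t_k),\qquad b(t):=\frac{50R^2}{t^2}+\frac{10g}{t}.\tag{11}$$

In a successful iteration, let $q=(1+h_k)^3-1$. As $h_k\le1/16$, we have $6q\le20h_k\le4\omega_k$. By (6) and (11),

$$G_{k+1}\le G_k-6q\|U^{k+1}\|^2\le G_k-q\big(G_{k+1}-b(t_{k+1})\big).$$

Multiplying by $t_k^3$ and using that $b$ is nonincreasing, we obtain

$$t_{k+1}^3G_{k+1}\le t_k^3G_k+(t_{k+1}^3-t_k^3)\,b(t_{k+1})\le t_k^3G_k+\int_{t_k}^{t_{k+1}}3\tau^2b(\tau)\,d\tau.$$

This holds trivially in unsuccessful iterations. Summation gives

$$t_k^3G_k\le t_0^3G_0+150R^2(t_k-t_0)+15gt_k^2.$$

Since $t_0^3G_0\le5t_0^3\|W^0\|^2\le5R^2t_0$, inequality (9) follows. $\square$

We can now describe the limit of the method in every case. Parts (i) and (ii) are analogues for Algorithm 1 of the theorems of Pazy [9] and Wittmann [16].

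**Theorem 8.** *Let $F$ be continuously differentiable and monotone on $S_+$.*

*(i) We have $H_k\downarrow\nu^2$. There is an $A^*\in S_+$ with $\|A^*\|=\nu$ such that*

$$W^k\to-A^*,\qquad\frac5{t_k}(X^k-X^0)\to A^*,\qquad\|W^k+A^*\|^2\le H_k-\nu^2,$$

*and $\langle A^*,F(Z)\rangle\le-\nu^2$ for all $Z\in S_+$. Thus $A^*$ certifies infeasibility when $\nu>0$.*

*(ii) If (1) is solvable, $X^k$ converges to the solution nearest to $X^0$. Otherwise $\|X^k\|\to\infty$.*

*(iii) We have $\|\Phi_0(X^k)\|\le(1+\sqrt2)\|W^k\|$. Moreover, $\Phi_0(X^k)\to0$ if and only if $\inf_{X\in S_+}\|\Phi_0(X)\|=0$.*

*Proof.* (i) Lemmas 3, 6, and 7 give $\lim H_k\le\nu^2$. Since $\|W^k\|\ge\nu$, we conclude that $H_k\downarrow\nu^2$, $\|W^k\|\to\nu$, and $U^k\to0$.

Let $-A^*$ be an accumulation point of $W^k$, so that $\|A^*\|=\nu$. Passing to the limit in (10) gives

$$\langle A^*,F(Z)-V\rangle\le-\nu^2\qquad(Z,V\in S_+).$$

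Taking $V=0$ gives the certificate inequality. Scaling $V$ shows that $A^*\in S_+$. Taking $(Z,V)=(X^k,Y^k)$ gives $\|W^k+A^*\|^2\le\|W^k\|^2-\nu^2$, so the whole sequence $W^k$ converges. Finally, $5(X^k-X^0)/t_k=U^k-W^k\to A^*$.

(ii) If $\nu>0$, there is no solution and $\|X^k\|\to\infty$ by (i). If $\nu=0$, then $W^k\to0$, so every accumulation point of $X^k$ solves (1). This proves the assertion for unsolvable problems.

Now let (1) be solvable. Its solution set is closed and convex [15, Theorem 2.3.5]. Let $X^*$ be the projection of $X^0$ onto this set, and put $d_k=\|X^k-X^*\|$. Lemma 7 for $(X^*,F(X^*))$ gives $H_k\le150R^2/t_k^2$. Hence $X^k-X^0=t_k(U^k-W^k)/5$ is bounded, and $M:=\sup_kd_k<\infty$. All accumulation points are solutions, so

$$\xi_k:=\max\{0,\langle X^0-X^*,X^k-X^*\rangle\}\to0.$$

In a successful iteration, (5) gives

$$X^{k+1}+\lambda_kW^{k+1}=(1-4h_k)X^k+4h_kX^0+\lambda_kE^k.$$

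Subtract $X^*$ and take the inner product with $X^{k+1}-X^*$. By (4), $\langle W^{k+1},X^{k+1}-X^*\rangle\ge0$, and therefore

$$(1+4h_k)d_{k+1}^2\le(1-4h_k)d_k^2+8h_k\xi_{k+1}+M\lambda_k\|\Delta^k\|.$$

Multiplying by $t_k$ and summing over the successful iterations $j<k$, we get

$$t_kd_k^2\le t_0d_0^2+8\sum_j\lambda_j\xi_{j+1}+M\sum_jt_j\lambda_j\|\Delta^j\|.$$

The first sum is $o(t_k)$, because $\sum_j\lambda_j=t_k-t_0$ and $\xi_j\to0$. The successful iterations in block $m$ satisfy

$$t_j\le2T_m,\qquad\sum\lambda_j^2\le\frac{T_m^2}{m+16},\qquad\sum\|\Delta^j\|^2\le\frac{50R^2}{T_m^2},$$

the last by (6). They contribute at most $15RT_m/\sqrt{m+16}$ to the second sum. That sum is therefore also $o(t_k)$, and $d_k\to0$.

(iii) The Araki–Yamagami inequality [17] states that

$$\big\|(A^TA)^{1/2}-(A'^TA')^{1/2}\big\|\le\sqrt2\,\|A-A'\|$$

in the Frobenius norm. Apply it to the matrices obtained by stacking $X^k$ on $F(X^k)$ and $X^k$ on $Y^k$, padded with zero columns. Since $((X^k)^2+(Y^k)^2)^{1/2}=X^k+Y^k$, the first assertion follows.

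For $X\in S_+$, operator monotonicity of the square root gives

$$F(X)-\Phi_0(X)=(X^2+F(X)^2)^{1/2}-X\succeq0.$$

Thus $\|\Phi_0(X)\|\ge\nu$. If the infimum of $\|\Phi_0\|$ is zero, then $\nu=0$ and $\Phi_0(X^k)\to0$ by (i). The converse is immediate. $\square$

To obtain a rate, we must bound the number of unsuccessful iterations. The next lemma shows that a rejected step forces a definite decrease of the merit function when both of its halves are accepted.

**Lemma 9.** *Assume (2), and let iteration $i$ be unsuccessful.*

*(i) We have $4L\lambda_i^{1+\alpha}\|W^0\|^\alpha>1$.*

*(ii) If iterations $i+1$ and $i+2$ try the two halves of $J_i$ and are successful, then*

$$H_i-H_{i+3}>(16L\lambda_i^{1+\alpha})^{-2/\alpha}.$$

*Proof.* For (i), use Lemma 4 with $(Z,V)=(X^i,Y^i)$. Here $\eta=\lambda_i\|D^i\|\le\lambda_i\|W^0\|$.

For (ii), put $\theta=H_i-H_{i+3}$. We have $X^{i+1}=X^i$, $W^{i+1}=W^i$, and $D^{i+1}=D^i$. Applying (5) twice gives

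$$X^{i+3}-P^i=-\frac{\lambda_i}2\big(\Delta^{i+1}+\Delta^{i+2}+D^{i+2}-D^{i+1}\big).$$

By Lemma 3,

$$\|X^{i+3}-P^i\|\le\tfrac32\lambda_i\sqrt\theta,\qquad\|W^{i+3}-W^i\|\le2\sqrt\theta.$$

Use Lemma 4 at iteration $i$ with $(Z,V)=(X^{i+3},Y^{i+3})$. Then $\eta\le4\lambda_i\sqrt\theta$. Since iteration $i$ is unsuccessful, $16L\lambda_i^{1+\alpha}\theta^{\alpha/2}>1$. $\square$

The following is our main result.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $F$ be continuously differentiable, monotone on $S_+$, and satisfy (2). For any $Z,V\in S_+$ and $\varepsilon>0$, put*

$$\rho=\|Z-X^0\|+\frac{\langle Z,V\rangle}{\varepsilon}+t_0\|W^0\|.$$

*Then Algorithm 1 satisfies*

$$\|W^k\|^2\le H_k\le\|F(Z)-V\|^2+\varepsilon^2$$

*for every*

$$k\ge C\left[\Big(\frac{L\rho^{1+\alpha}}{\varepsilon}\Big)^{2/(2+3\alpha)}+\log^2\Big(2+\frac{\rho}{t_0\varepsilon}\Big)\right].\tag{12}$$

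*Proof.* We use the notation of Lemma 7, so that $\rho=R+g/\varepsilon$. Put

$$\Lambda=\frac{L\rho^{1+\alpha}}\varepsilon,\qquad\gamma=\frac2{2+3\alpha}\in[\tfrac25,1),\qquad\bar T=\frac{15\rho}\varepsilon.$$

Fix $k$ with $G_k>\varepsilon^2$. It suffices to bound $k$ by an absolute multiple of the bracket in (12). By (9), $\rho>0$. Also

$$B(\bar T)=\varepsilon^2\Big(\frac{2R^2}{3\rho^2}+\frac{g}{\varepsilon\rho}\Big)\le\varepsilon^2,$$

so (9) implies $t_k<\bar T$.

Call an unsuccessful interval $J_j$, $j<k$, *finished* if $t_j+\lambda_j\le t_k$, and *unfinished* otherwise. Let $N_r$ be the number of roots tried before iteration $k$. Let $N_f$ and $N_u$ be the numbers of finished and unfinished intervals. Lemma 5 gives

$$k\le N_r+2N_u+2N_f.\tag{13}$$

*Roots.* Only blocks with $T_m<\bar T$ occur. Hence

$$N_r\le\sum_{m:\,T_m<\bar T}2(m+16)=O\Big(\log^2\Big(2+\frac\rho{t_0\varepsilon}\Big)\Big).$$

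*Unfinished intervals.* These all contain $t_k$, so their lengths are distinct elements of $\Gamma$. Each length is at most $t_k/16<\rho/\varepsilon$. By Lemma 9(i), each exceeds $(4L\|W^0\|^\alpha)^{-1/(1+\alpha)}$. The ratio of the upper bound to the lower bound, raised to the power $1+\alpha$, is $4\Lambda(\|W^0\|/\varepsilon)^\alpha$. Since $\|W^0\|\le\rho/t_0$,

$$N_u\le1+\log_2^+(4\Lambda)+\log_2^+\frac\rho{t_0\varepsilon},$$

where $\log_2^+=\max\{0,\log_2\}$. Note that $\log_2^+(4\Lambda)=O(1+\Lambda^\gamma)$.

*Finished intervals.* Fix a block with $T=T_m\le t_k$ and a length $\lambda\in\Gamma$. Let $N(m,\lambda)$ count the finished intervals of length $\lambda$ in this block. They are disjoint, so $N(m,\lambda)\le T/\lambda$.

In each of them, choose a shortest unsuccessful subinterval $J_i$, possibly the interval itself. By Lemma 5, its halves are tried successfully at iterations $i+1$ and $i+2$, and $i+3\le k$. Since $\lambda_i\le\lambda$, Lemma 9(ii) gives

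$$H_i-H_{i+3}>(16L\lambda^{1+\alpha})^{-2/\alpha}.$$

The triples $\{i,i+1,i+2\}$ obtained from different intervals are disjoint. If $j$ is the first index with $t_j=T$, the sum of the corresponding decreases is at most

$$H_j-H_k=G_j-G_k\le B(T),$$

where we used $G_k>0$. Consequently

$$N(m,\lambda)\le\min\Big\{\frac T\lambda,\ B(T)(16L\lambda^{1+\alpha})^{2/\alpha}\Big\}.\tag{14}$$

As functions of $\lambda>0$, the two terms in (14) cross at the common value

$$n_m=\big(16L\,T^{1+\alpha}B(T)^{\alpha/2}\big)^{\gamma}.$$

Along $\Gamma$, their minimum decreases by a factor of at least two at each step away from the crossing point. Therefore $\sum_\lambda N(m,\lambda)\le4n_m$.

The function $t^2B(t)$ is nondecreasing, so $T^2B(T)\le\bar T^2\varepsilon^2=(15\rho)^2$. It follows that

$$n_m\le\big(16L\,T(15\rho)^\alpha\big)^\gamma\le\big(3600\,\Lambda\,T_m/\bar T\big)^\gamma.$$

Summing this geometric bound over $T_m<\bar T$, and using $\gamma\ge2/5$, gives $N_f=O(\Lambda^\gamma)$.

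All implied constants are absolute. Substitution into (13) completes the proof. $\square$

**Corollary 11.** *Assume the hypotheses of Theorem 10.*

*(i) If $\|F(Z)-V\|=\nu$ for some $(Z,V)\in\mathcal C$, then $H_k-\nu^2=O(k^{-(2+3\alpha)})$.*

*(ii) If $\|F(Z)-V\|=\nu$ for some $Z,V\in S_+$, then $H_k-\nu^2=O(k^{-(2+3\alpha)/(2+\alpha)})$.*

*The same bounds hold for $\|W^k+A^*\|^2$ and, when $\nu>0$, for $\|W^k\|-\nu$. In particular, on every feasible problem,*

$$\|W^k\|+\|\Phi_0(X^k)\|=O\big(k^{-(2+3\alpha)/(4+2\alpha)}\big).$$

*Proof.* In (i), $\rho$ does not depend on $\varepsilon$. So (12) holds for large $k$ when $\varepsilon$ is a sufficiently large multiple of $k^{-(2+3\alpha)/2}$. In (ii), $\rho=O(1/\varepsilon)$ as $\varepsilon\to0$, and we take a sufficiently large multiple of $k^{-(2+3\alpha)/(4+2\alpha)}$. In both cases the logarithmic term is $O(\log^2k)$.

The remaining assertions follow from Theorem 8 and from $2\nu(\|W^k\|-\nu)\le H_k-\nu^2$. $\square$

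## 4. The Subproblem and Worst-Case Examples

### 4.1. Conic Form of the Subproblem

Write (3) as $\tilde Y^k=\mathcal L\tilde X^k+Q$, where $\mathcal L=DF(P^k_+)+\lambda_k^{-1}\mathrm{Id}$. Let $\mathcal K$ be the square root of the positive definite operator $(\mathcal L+\mathcal L^*)/2$.

On the set where $X\succeq0$ and $\mathcal LX+Q\succeq0$, the function

$$\langle X,\mathcal LX+Q\rangle=\|\mathcal KX\|^2+\langle Q,X\rangle$$

is nonnegative and vanishes exactly at $\tilde X^k$. Hence $\tilde X^k$ is obtained from

$$\min_{X,\,s}\ s+\langle Q,X\rangle\quad\text{s.t.}\quad X\succeq0,\quad\mathcal LX+Q\succeq0,\quad\|(2\mathcal KX,\,s-1)\|\le s+1.$$

This is a linear semidefinite program with a second-order cone constraint, the same class of subproblem as in [1].

### 4.2. A Matching Lower Bound

Consider a deterministic method that receives $X^0$, evaluates $F$ and $DF$ at $k$ adaptively chosen points of $S$, and returns a complementary pair. The method may know all the parameters in the next theorem.

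The proof uses a chain of flat functions and a resisting oracle. This technique appears in [6, 8], where it is traced to Jang and Ryu. Our instance also respects the cone, has a prescribed least violation, and has a small complementarity gap at $X^0$.

**Theorem 12.** *Let $L,R>0$, $\nu\ge0$, $\alpha\in(0,1]$, and $k\ge1$. Put $N=k+2$ and*

$$\varepsilon=\tfrac12LR^{1+\alpha}N^{-(2+3\alpha)/2},$$

*and let $n\ge3$ satisfy $(n-1)(n-2)\ge4N$. There is an $X^0\in S_+$ such that, for every method as above, some monotone $F$ satisfying (2) has least violation $\nu$ and the following properties.*

*(a) Some $(Z,V)\in\mathcal C$ satisfies $\|F(Z)-V\|=\nu$ and $\|Z-X^0\|\le R$.*

*(b) Some $V^0\in S_+$ satisfies $\|F(X^0)-V^0\|=\nu$ and $\langle X^0,V^0\rangle=2R\varepsilon$.*

*(c) The output $(X,Y)\in\mathcal C$ satisfies $\|F(X)-Y\|^2>\nu^2+\varepsilon^2$.*

*Proof.* Define

$$\sigma(s)=\int_0^s\max\{0,\min\{\tau,1,N+1-\tau\}\}\,d\tau.$$

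Then $\sigma(0)=\sigma'(0)=0$, $0\le\sigma\le N$, $0\le\sigma'\le1$, and $\sigma'$ is $1$-Lipschitz. Also $\sigma(s)\ge\min\{s,N\}-\frac12$, with equality on $[1,N]$.

Let $S'$ consist of the symmetric matrices supported on rows and columns $2,\dots,n-1$. Its dimension is at least $2N$. Put

$$I'=\operatorname{diag}(0,1,\dots,1,0),\qquad Q_1=-e_1e_1^T,\qquad\bar X=Ne_1e_1^T+N^{3/2}I'.$$

For orthonormal $Q_2,\dots,Q_N\in S'$, to be chosen below, write $z_i=\langle Q_i,X-\bar X\rangle$. For $\bar\nu\ge0$, define

$$\bar F(X)=X-(X_{nn}+\bar\nu)e_ne_n^T-N^{3/2}I'-\sum_{i=1}^{N-1}\sigma(z_i)Q_{i+1}.\tag{15}$$

The matrices $e_ne_n^T,Q_1,\dots,Q_N$ are orthonormal. Hence $X-\bar F(X)$ is nonexpansive in $X$, and $\bar F$ is monotone. Moreover,

$$\|D\bar F(X)-D\bar F(X')\|\le\min\{1,\|X-X'\|\}\le\|X-X'\|^\alpha.$$

*The comparison pairs.* Since $\bar F(X)_{nn}=-\bar\nu$, the least violation is at least $\bar\nu$. Let

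$$\bar Z=\bar X+\sum_{i=1}^N\Big(N-\frac{i-1}2\Big)Q_i.$$

Then $\|\bar Z-\bar X\|\le N^{3/2}$, $\bar Z_{11}=0$, and $\bar Z\succeq0$. Substitution gives $\bar F(\bar Z)=-\bar\nu e_ne_n^T$. So the complementary pair $(\bar Z,0)$ attains the least violation $\bar\nu$.

Also $\bar F(\bar X)=Ne_1e_1^T-\bar\nu e_ne_n^T$. Thus $(\bar X,Ne_1e_1^T)$ attains it as well, and the inner product of this pair is $N^2$.

*The choice of the $Q_i$.* Let $A^1,\dots,A^k$ be the query points, and let $A^{k+1}$ be the first component of the output. Once $A^j$ is known, choose a unit matrix $Q_{j+1}\in S'$ orthogonal to $Q_2,\dots,Q_j$ and to $A^1-\bar X,\dots,A^j-\bar X$. There are at most $2k+1<2N$ constraints, so this is possible.

At $A^j$ we then have $z_i=0$ for all $i>j$. Consequently $\bar F(A^j)$ and $D\bar F(A^j)$ depend only on $Q_1,\dots,Q_{j+1}$, and all answers agree with the final mapping. At the output, $z_N=0$.

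*The residual at the output.* The sum in (15) lies in $S'$ and has norm at most $N^{3/2}$. Hence $\bar F(X)\preceq X$ on $S_+$. For the output $(X,Y)\in\mathcal C$, this gives $\langle\bar F(X),Y\rangle\le0$, and so

$$\|\bar F(X)-Y\|^2\ge\|\bar F(X)\|^2\ge\bar\nu^2+\sum_{i=1}^Nf_i^2,\qquad f_i:=\langle\bar F(X),Q_i\rangle.$$

Here $f_1=z_1-N$ and $f_{i+1}=z_{i+1}-\sigma(z_i)$. With $\hat z_i=\min\{z_i,N\}$, we obtain

$$\hat z_1\ge N-|f_1|,\qquad\hat z_{i+1}\ge\hat z_i-\tfrac12-|f_{i+1}|.$$

Since $\hat z_N=0$, summation gives $\sum_i|f_i|\ge(N+1)/2$. Therefore $\sum_if_i^2>N/4$.

*Scaling.* Put $\beta=RN^{-3/2}$ and $\kappa=L\beta^{1+\alpha}$, and take

$$\bar\nu=\nu/\kappa,\qquad X^0=\beta\bar X,\qquad F(X)=\kappa\bar F(X/\beta).$$

Apply the construction to the rescaled queries and output. Then (2) holds, $\kappa\sqrt N/2=\varepsilon$, and $\beta\kappa N^2=2R\varepsilon$. This proves (a)–(c). $\square$

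By (a), the dependence of (12) on $\|Z-X^0\|$ is optimal up to a constant factor. By (b), so is its dependence on $\langle Z,V\rangle/\varepsilon$. Both statements hold for every value of $\nu$. They do not concern the term $t_0\|W^0\|$ or the logarithm in (12). As usual for such bounds, the hard instance depends on $k$.

### 4.3. Why the Merit Function Was Changed

The proof of Theorem 11 in [1] treats a stationary point of $\|\Phi_\mu\|^2$ on $S_+$ as a zero of $\Phi_\mu$. This inference fails even for strongly monotone affine mappings.

**Example 13.** Let $n=2$ and

$$\psi_\mu(X,Y)=\big\|X+Y-(X^2+Y^2+2\mu^2I)^{1/2}\big\|^2,\qquad X^0=e_1e_1^T,\qquad Y_c=\begin{pmatrix}1&2\\2&c\end{pmatrix}.$$

The matrix $A=(X^0)^2+Y_c^2$ is positive definite, with $\det A=(c-4)^2+c^2+4$. Its square root is

$$A^{1/2}=\frac{A+\sqrt{\det A}\,I}{(\operatorname{tr}A+2\sqrt{\det A})^{1/2}}.$$

This formula gives

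$$\psi_0(X^0,Y_4)=54-\frac{264+24\sqrt5}{(26+4\sqrt5)^{1/2}}<0.27.$$

It also gives $(A^{1/2})_{11}\to\sqrt2$ as $c\to\infty$. Hence $\liminf_{c\to\infty}\psi_0(X^0,Y_c)\ge(2-\sqrt2)^2>0.34$. So there is a $c>4$ at which $\partial\psi_0/\partial Y_{22}>0$. By continuity, the same is true of $\psi_\mu$ for all small $\mu$.

Fix such $c$ and $\mu$. Let $G_X$ and $G_Y$ be the partial gradients of $\psi_\mu$ at $(X^0,Y_c)$. For large $\tau>0$, the matrix $K=\tau e_2e_2^T-G_X$ satisfies $\langle K,G_Y\rangle>0$. The BFGS-type operator

$$\mathcal MX=X-\frac{\langle G_Y,X\rangle}{\|G_Y\|^2}G_Y+\frac{\langle K,X\rangle}{\langle K,G_Y\rangle}K$$

is then self-adjoint and positive definite, and $\mathcal MG_Y=K$.

For the strongly monotone mapping $F(X)=Y_c+\mathcal M(X-X^0)$, the gradient of $\|\Phi_\mu\|^2$ at $X^0$ is

$$G_X+\mathcal MG_Y=\tau e_2e_2^T.$$

This matrix lies in $S_+$ and is orthogonal to $X^0$. Thus $X^0$ is stationary on $S_+$, although $\langle X^0,F(X^0)\rangle=1$. The subproblem of [1] at $X^0$ returns the zero step for every proximal weight.

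In the notation of [1], the initial smoothing parameter $\mu_0$ depends on $F$ only through $F(X^0)$, so we may take $\mu=\mu_0$ above. It is of order $\varepsilon^2$ in their parameter $\varepsilon$. For small $\varepsilon$ and $\eta<1$, their test for reducing $\mu$ is therefore never passed. The iterates stay at $X^0$, so Theorem 11 of [1] does not hold as stated.

## 5. Conclusion

For continuously differentiable monotone semidefinite complementarity problems, Algorithm 1 converges to the least violation without any solvability or boundedness assumption. With a Hölder continuous derivative, its residual competes with that of every pair of positive semidefinite matrices. The resulting exponents are worst-case optimal for deterministic methods in growing dimension.

Our bounds count exact solutions of conic subproblems, and we have not tested the method numerically. Inexact subproblem solutions and faster local convergence under error bounds remain to be studied.
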